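\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\Wss}{W_{\rm SS}}
\newcommand{\Wrs}{W_{\rm RS}}
\newcommand{\Wgd}{W_{\rm GD}}
\DeclareMathOperator{\sym}{sym}

\title{Can Reshuffling Be Compared with GD\\ Without Expanding the Product?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yun, Sra and Jadbabaie proved the matrix AM-GM inequality for the update
matrices of linear regression with $n$ incoherent, nearly isotropic data
points and step-size at most $\frac1{6n}$. We give a half-page proof whose
only probabilistic input is the second moment of a sum sampled without
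replacement. It uses no assumption on the data, applies to updates of any
rank, and allows step-sizes up to $\frac1{3n+1}$. We also give short proofs of
the other three theorems of their paper, which compare single shuffling with
reshuffling.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) on a sum of $n$ functions is usually run in
epochs, each of which visits the summands in a shuffled order. For quadratic
summands with a common minimizer, an epoch multiplies the error by $n$
matrices $A_1,\dots,A_n$ in random order, whereas gradient descent (GD)
multiplies it repeatedly by their average. Recht and R\'e~\cite{RR}
conjectured that positive semidefinite (PSD) matrices satisfy the
\emph{matrix AM-GM inequality}
\begin{equation}\label{eq:amgm}
 \Big\|\frac1{n!}\sum_{\sigma\in\mathcal S_n}A_{\sigma(n)}\cdots A_{\sigma(1)}\Big\|
 \le \Big\|\frac1n\sum_{i=1}^n A_i\Big\|^n .
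\end{equation}
The conjecture is false~\cite{LL,DS}. Yun, Sra and Jadbabaie~\cite{YSJ}
proposed to restrict it to matrices close to the identity, and added a second
conjectured inequality for SGD that shuffles only once. They proved four
theorems. One of them holds for every $n$ with an explicit step-size, and we
regard it as their main theorem: \eqref{eq:amgm} is true for
$A_i=I-\eta x_ix_i^T$ and $\eta\le\frac1{6n}$, if the unit vectors $x_i$ are
sufficiently spread out.

Two later papers prove \eqref{eq:amgm} under the sole assumption
$(1-\eta)I\preceq A_i\preceq I$.
\begin{itemize}
\item Peng~\cite{Peng} has an elementary proof for $\eta=\frac1{4n^2+1}$.
This is smaller than $\frac1{6n}$ for every $n\ge2$, so it does not give the
theorem of~\cite{YSJ}.
\item Liu~\cite{Liu26} reaches $\eta=\frac1{16\sqrt n+1}$ and shows that the
order $n^{-1/2}$ is optimal. This gives the theorem of~\cite{YSJ} for
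$n\ge8$, by a considerably more elaborate argument.
\end{itemize}

\paragraph{Contributions and organization.}
We prove \eqref{eq:amgm} for $\eta=\frac1{3n+1}$ by following one vector
through one epoch. This contains the main theorem of~\cite{YSJ} for every $n$.
Section~\ref{sec:background} fixes notation and reviews the existing proofs.
Section~\ref{sec:main} states the result, and Section~\ref{sec:ss} states the
remaining three theorems of~\cite{YSJ}. Section~\ref{sec:proofs} proves all of
them in full, without using any result from the cited papers.
Appendix~\ref{sec:other} records two by-products that the main text does not
need.

\section{Background and motivation}\label{sec:background}

\paragraph{Notation.}
Matrices are real and $d\times d$, and $\norm{\cdot}$ is the Euclidean norm of
a vector or the spectral norm of a matrix. We write $\preceq$ for the PSD order
on symmetric matrices, $\sym(U)=\frac12(U+U^T)$, and $[U,V]=UV-VU$.
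Expectations are over a uniform element $\sigma$ of the group $\mathcal S_n$
of permutations of $[n]=\{1,\dots,n\}$. For a random vector $w$, let
$\rms{w}=(\E\norm{w}^2)^{1/2}$.

\subsection{Connection of the matrix inequalities to SGD}

A gradient step of size $\eta$ on $f_i(z)=\frac12z^TM_iz$ multiplies $z$ by the
symmetric matrix $A_i=I-\eta M_i$. Put
\[
 P_\sigma=A_{\sigma(n)}\cdots A_{\sigma(1)},\qquad
 R=\E[P_\sigma],\qquad \bar A=\frac1n\sum_{i=1}^nA_i .
\]
After $nK$ steps, the expected iterates of single-shuffle SGD, reshuffling SGD
and GD are the images of the initial point under
\[
 \Wss=\E[P_\sigma^K],\qquad \Wrs=R^K,\qquad \Wgd=\bar A^{nK}.
\]
The conjecture of~\cite{YSJ} is that
$\norm{\Wss}\le\norm{\Wrs}\le\norm{\Wgd}$ near the identity. Its two halves are
called the SS-RS and RS-GD inequalities. Reversing $\sigma$ transposes
$P_\sigma$, so $R$ and $\Wss$ are symmetric. In particular, for every $K$ the
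RS-GD inequality is equivalent to $\norm R\le\norm{\bar A}^n$, which is
\eqref{eq:amgm}.

\subsection{Motivation: Where the existing proofs spend their effort}

The proofs in \cite{YSJ,Peng,Liu26} all begin by multiplying out $R$ around the
identity. The term of degree two has a favorable sign, as De Sa~\cite{DS} had
already exploited. The work lies in controlling the higher degrees.

Yun et al.\ estimate degrees two and three separately, and bound each higher
degree through the Frobenius norm of a matrix of inner products. They then
verify numerical inequalities for $n\ge4$ and quote earlier theorems for
$n=2,3$. Peng bounds each monomial separately, which ignores cancellation and
restricts the step-size to order $n^{-2}$. Liu captures the cancellation with a
sieve over cycle types, sums the pairings by Wick's formula, and compares the
longer cycles with the resulting Gaussian average of matrix exponentials.

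Our argument keeps everything beyond degree two in one exact remainder. That
remainder is controlled by partial sums of a shuffled list of \emph{vectors},
and their second moments take one line to compute.

\paragraph{Other related work.}
Zhong~\cite{Zhong} proves the analogue of \eqref{eq:amgm} for products of $m$
out of $n$ arbitrary PSD matrices when $n\ge2\lceil m/2\rceil^2$. This does not
cover a full epoch for $n\ge3$. Well-conditioned matrices are also the subject
of the note~\cite{Liu25}, which we know only through its citation
in~\cite{Liu26}.

\section{Main theorem: The RS-GD inequality}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $d,K\ge1$. If the symmetric matrices $A_1,\dots,A_n$ satisfy
$(1-\frac1{3n+1})I\preceq A_i\preceq I$, then
$0\preceq R\preceq\norm{\bar A}^nI$. Consequently $\norm{\Wrs}\le\norm{\Wgd}$.
\end{theorem}

The proof is in Section~\ref{sec:pf-main}. For a unit vector $x$ and
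$\eta\ge0$ we have $(1-\eta)I\preceq I-\eta xx^T\preceq I$. Since
$\frac1{6n}\le\frac1{3n+1}$, the following is a special case.

\begin{corollary}\label{cor:regression}
Let $n\ge2$ and $K\ge1$, let $x_1,\dots,x_n\in\R^d$ be unit vectors, and let
$0\le\eta\le\frac1{6n}$. Then $\norm{\Wrs}\le\norm{\Wgd}$ for
$A_i=I-\eta x_ix_i^T$.
\end{corollary}

\paragraph{Is this the full theorem of Yun et al.?}
Yes. The theorem in \cite[Section~4.3]{YSJ} is Corollary~\ref{cor:regression}
under the additional hypotheses $d\le n$, $|x_i^Tx_j|\le n^{-1/2}$ for
$i\ne j$, and $n^{-1/4}I\preceq\sum_ix_ix_i^T\preceq n^{1/4}I$.

\paragraph{Is the step-size optimal?}
No. Our range is larger than that of~\cite{Liu26} for $n\le28$ and smaller for
$n\ge29$. We do not reprove the optimal order $n^{-1/2}$.

\paragraph{Which ingredients are borrowed?}
Normalizing by $\norm{\bar A}$, and paying for the remainder with the terms of
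degree one and two, both appear in Peng's proof~\cite{Peng}, the closest
predecessor of ours. The moment formula \eqref{eq:moment} is classical in
finite-population sampling. Mishchenko, Khaled and Richt\'arik~\cite{MKR} use
it to bound how far the iterates drift within an epoch. What we add is the
identity \eqref{eq:identity}, through which such a drift bound controls all the
higher degrees at once.

\section{The SS-RS inequality in special cases}\label{sec:ss}

The SS-RS inequality fails arbitrarily close to the identity when $n=3$ and
$K=2$~\cite{Peng}. The following positive results are due to Yun et al.

\subsection{Fixed matrices and sufficiently small $\eta$}

\begin{theorem}[{\cite[Section~4.1]{YSJ}}]\label{thm:small}
Let $n\ge2$ and $K\ge1$, and let $M_1,\dots,M_n$ be symmetric with
$\sum_{i\ne j}[M_i,M_j]^2\prec0$. There is $\eta_{\max}\in(0,1]$ such that
$\norm{\Wss}\le\norm{\Wrs}$ for $A_i=I-\eta M_i$ whenever
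$0\le\eta\le\eta_{\max}$.
\end{theorem}

The original proof computes $\Wss$ and $\Wrs$ through order four and subtracts.
We reach the same leading term by centering $P_\sigma$ at its mean, so the
terms that cancel never have to be computed.

\subsection{Two matrices}

For $n=2$ and matrices $A,B$, the SS-RS inequality reads
\begin{equation}\label{eq:two}
 \norm{\sym(T^K)}\le\norm{\sym(T)}^K,\qquad T=AB.
\end{equation}

\begin{theorem}[{\cite[Section~4.2]{YSJ}}]\label{thm:dyadic}
Inequality \eqref{eq:two} holds in every dimension if $K$ is a power of two and
$A,B$ are symmetric with $(1-\frac1{2K})I\preceq A,B\preceq I$.
\end{theorem}

\begin{theorem}[{\cite[Section~4.2]{YSJ}}]\label{thm:plane}
Inequality \eqref{eq:two} holds for all $2\times2$ PSD matrices $A,B$ and all
$K\ge1$.
\end{theorem}

For Theorem~\ref{thm:dyadic} we keep the squaring step of~\cite{YSJ} and
replace their positivity lemma by a telescoping bound. For
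Theorem~\ref{thm:plane}, a $2\times2$ determinant replaces both their
computation of the numerical radius and the power inequality for it.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Let $\rho=\norm{\bar A}$, $X_i=I-A_i/\rho$, and
$S=\sum_iX_i=n(I-\bar A/\rho)$. Both $\rho$ and the eigenvalues of $A_i$ lie in
$[\frac{3n}{3n+1},1]$, so
\[
 \norm{X_i}\le\frac1{3n},\qquad 0\preceq S\preceq\tfrac13I .
\]
Fix a unit vector $v$ and put
\[
 a=\sum_i\norm{X_iv}^2,\qquad b=\norm{Sv}^2,\qquad \tau=\sqrt{a+b}.
\]
Then $\sum_{i\ne j}(X_iv)^TX_jv=b-a$, and $\tau\le\frac12$ because
$a,b\le\frac19$. Write $Y_j=X_{\sigma(j)}$. For a fixed set $J\subseteq[n]$ of
size $m$, expanding the square gives
\begin{equation}\label{eq:moment}
 \E\Big\|\sum_{j\in J}Y_jv\Big\|^2
 =\frac mn\,a+\frac{m(m-1)}{n(n-1)}\,(b-a)\le\tau^2 .
\end{equation}

Let $u_k=v-(I-Y_k)\cdots(I-Y_1)v$ be the displacement after $k$ steps. Then
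$u_0=0$ and
\begin{equation}\label{eq:recursion}
 u_k=\sum_{j\le k}Y_j(v-u_{j-1}).
\end{equation}
By \eqref{eq:moment},
$\rms{u_k}\le\tau+\frac1{3n}\sum_{j\le k}\rms{u_{j-1}}$. Induction gives
$\rms{u_k}\le\frac32\tau$ for all $k\le n$.

Set $t_j=\sum_{k>j}Y_kv$, so that $\rms{t_j}\le\tau$ by \eqref{eq:moment}, and
$\sum_jt_j^TY_jv=\frac12(b-a)$. Applying \eqref{eq:recursion} first to $u_n$
and then to $u_{k-1}$, we get
\begin{align}
 v^Tu_n&=v^TSv-\sum_k(Y_kv)^Tu_{k-1}
        =v^TSv-\sum_jt_j^TY_j(v-u_{j-1})\notag\\
       &=v^TSv+\frac{a-b}2+\sum_jt_j^TY_ju_{j-1}.\label{eq:identity}
\end{align}
By Cauchy--Schwarz, the expectation of the last sum has absolute value at most
$n\cdot\tau\cdot\frac1{3n}\cdot\frac32\tau=\frac{a+b}2$. Hence
\[
 \E[v^Tu_n]\ge v^TSv-b=v^T(S-S^2)v\ge0 .
\]
Also $\E[v^Tu_n]\le\rms{u_n}\le\frac32\tau<1$. Since
$\E[v^Tu_n]=1-\rho^{-n}v^TRv$ and $R$ is symmetric, we conclude that
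$0\preceq R\preceq\rho^nI$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

For $K=1$ we have $\Wss=\Wrs$, so let $K\ge2$. The constant and linear terms of
the polynomial $\eta\mapsto P_\sigma$ do not depend on $\sigma$. Its quadratic
coefficient is $\frac12\sum_{i\ne j}M_iM_j+Z_\sigma$, where
\[
 Z_\sigma=\frac12\sum_{i>j}[M_{\sigma(i)},M_{\sigma(j)}]
\]
is skew-symmetric and has mean zero. Thus $D=P_\sigma-R$ satisfies $\E D=0$ and
$D=\eta^2Z_\sigma+O(\eta^3)$. In $(R+D)^K$, each word with exactly one $D$ has
mean zero. Since $R=I+O(\eta)$, each word with exactly two is
$\eta^4Z_\sigma^2+O(\eta^5)$, and each word with more is $O(\eta^6)$. Therefore
\[
 \Wrs-\Wss=\binom K2\eta^4\,\E[Z_\sigma^TZ_\sigma]+O(\eta^5).
\]
Suppose that $Z_\sigma v=0$ for all $\sigma$. Comparing two orders that differ
by a swap of adjacent entries $i,j$ gives $[M_i,M_j]v=0$ for all $i\ne j$, so
$v=0$ by hypothesis. Hence $\E[Z_\sigma^TZ_\sigma]\succ0$. As $\Wss\to I$ when
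$\eta\to0$, we have $0\preceq\Wss\preceq\Wrs$ for all small $\eta\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:dyadic}}

For matrices $C_1,\dots,C_\ell$ of norm at most one, telescoping gives
\begin{equation}\label{eq:telescope}
 \norm{C_1\cdots C_\ell-I}\le\sum_i\norm{C_i-I}.
\end{equation}
So $\norm{T^k-I}\le k/K\le1$, and hence $\sym(T^k)\succeq0$, for $k\le K$. If
$2k\le K$ and $Z$ is the skew-symmetric part of $T^k$, then
\[
 0\preceq\sym(T^{2k})=\sym(T^k)^2-Z^TZ\preceq\sym(T^k)^2 .
\]
Take norms and apply this for $k=1,2,4,\dots,K/2$. \qed

\subsection{Proof of Theorem~\ref{thm:plane}}

By homogeneity it suffices to show that $\norm{\sym(T)}\le1$ implies
$\norm{\sym(T^K)}\le1$. The eigenvalues of $T$ are those of $A^{1/2}BA^{1/2}$.
So in a suitable orthonormal basis there are $\alpha,\beta\ge0$ and
$\gamma\in\R$ with
\[
 T=\begin{pmatrix}\alpha&\gamma\\0&\beta\end{pmatrix},\qquad
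 T^K=\begin{pmatrix}\alpha^K&\gamma h\\0&\beta^K\end{pmatrix},\qquad
 h=\sum_{j=0}^{K-1}\alpha^j\beta^{K-1-j}.
\]
From $I-\sym(T)\succeq0$ we get $\alpha,\beta\le1$ and
$\gamma^2\le4(1-\alpha)(1-\beta)$. Then $h$ is at most each of
$\sum_{j=0}^{K-1}\alpha^j$ and $\sum_{j=0}^{K-1}\beta^j$, so
$(\gamma h)^2\le4(1-\alpha^K)(1-\beta^K)$. Thus $\sym(T^K)\preceq I$. This
$2\times2$ matrix has nonnegative trace, so its norm equals its largest
eigenvalue. \qed

\begin{thebibliography}{10}

\bibitem{AYS} K.~Ahn, C.~Yun, and S.~Sra.
SGD with shuffling: optimal rates without component convexity and large epoch
requirements. In \emph{NeurIPS}, 2020.

\bibitem{DS} C.~De Sa.
Random reshuffling is not always better. In \emph{NeurIPS}, 2020.

\bibitem{LL} Z.~Lai and L.-H.~Lim.
Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false.
In \emph{ICML}, 2020.

\bibitem{Liu25} X.~Liu.
A note on arithmetic--geometric mean inequality for well-conditioned matrices.
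In \emph{Conference on Information Sciences and Systems}, 2025.

\bibitem{Liu26} X.~Liu.
Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

\bibitem{MKR} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: Simple analysis with vast improvements.
In \emph{NeurIPS}, 2020.

\bibitem{Peng} B.~Peng.
A resolution of the SS--RS--GD inequalities. arXiv:2607.22620, 2026.

\bibitem{RR} B.~Recht and C.~R\'e.
Toward a noncommutative arithmetic-geometric mean inequality: conjectures,
case-studies, and consequences. In \emph{COLT}, 2012.

\bibitem{YSJ} C.~Yun, S.~Sra, and A.~Jadbabaie.
Can single-shuffle SGD be better than reshuffling SGD and GD?
arXiv:2103.07079, 2021.

\bibitem{Zhong} Y.~Zhong.
When the noncommutative AM-GM inequality holds. arXiv:2610.04874, 2026.

\end{thebibliography}

\appendix

\section{Other versions of Theorems~\ref{thm:main} and~\ref{thm:dyadic}}
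\label{sec:other}

\subsection{A mean-square version}

With a slightly smaller step-size, the argument of Section~\ref{sec:pf-main}
bounds the second moment of the iterate as well as its mean.

\begin{proposition}\label{prop:ms}
Let $n\ge2$. If the symmetric matrices $A_i$ satisfy
$(1-\frac1{4n+1})I\preceq A_i\preceq I$, then
$\E[P_\sigma^TP_\sigma]\preceq\norm{\bar A}^{2n}I$.
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{sec:pf-main}. Now $\norm{X_i}\le\frac1{4n}$
and $0\preceq S\preceq\frac14I$, and the induction gives
$\rms{u_k}\le\frac43\tau$. The last sum in \eqref{eq:identity} therefore has
expectation at least $-\tau^2/3$. By \eqref{eq:recursion},
$\rms{u_n-Sv}\le\tau/3$, so $\E\norm{u_n}^2\le2b+\frac29\tau^2$. Hence
\[
 \rho^{-2n}\E\norm{P_\sigma v}^2=\E\norm{v-u_n}^2
 \le1-2v^TSv-a+3b+\tfrac89\tau^2\le1-2v^TSv+4b\le1,
\]
where the last step uses $4b\le v^TSv$.
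\end{proof}

A product $Q$ of $n$ factors sampled with replacement satisfies
$\E[Q^TQ]\succeq(\E Q)^T(\E Q)=\bar A^{2n}$. So Proposition~\ref{prop:ms} gives
the symmetrized Recht--R\'e inequality
$\norm{\E[P_\sigma^TP_\sigma]}\le\norm{\E[Q^TQ]}$ in this range. A looser bound
at step-size $O(1/n)$ is due to Ahn, Yun and Sra~\cite{AYS}.

\subsection{Two matrices and any number of epochs}

An exact second-order remainder also removes the restriction on $K$ in
Theorem~\ref{thm:dyadic}.

\begin{proposition}
Inequality \eqref{eq:two} holds for every $K\ge1$ and all symmetric $A,B$ with
$(1-\frac1{2K})I\preceq A,B\preceq I$.
\end{proposition}

\begin{proof}
Let $K\ge2$ and $r=\norm{\sym(T)}$. Write $T=rI-G+Z$, with $G$ symmetric and
$Z$ skew-symmetric. Since $\norm T\le1$ and $\norm{T-I}\le\frac1K$, we have
$1-\frac1K\le r\le1$ and $0\preceq G\preceq(r-1+\frac1K)I$. We use the
polynomial identity
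\[
 T^K=r^KI+Kr^{K-1}(T-rI)
 +(T-rI)\Big(\sum_{i=0}^{K-2}(i+1)r^iT^{K-2-i}\Big)(T-rI).
\]
By \eqref{eq:telescope}, each $r^iT^{K-2-i}$ is within distance one of $I$. So
the inner sum equals $\binom K2(I+F)$ for some $F$ with $\norm F\le1$. For a
unit vector $v$, put $g=Gv$ and $z=Zv$. Then
\begin{align*}
 v^T(T-rI)(I+F)(T-rI)v&=(g+z)^T(I+F)(g-z)\\
 &\le\norm g^2-\norm z^2+\norm{g+z}\,\norm{g-z}\le2\norm g^2 .
\end{align*}
As $\norm g^2\le\norm G\,v^TGv$, it follows that
\[
 v^TT^Kv\le r^K-K\big(r^{K-1}-(K-1)\norm G\big)\,v^TGv .
\]
Bernoulli's inequality gives $r^{K-1}\ge1-(K-1)(1-r)\ge(K-1)\norm G$, so
$\sym(T^K)\preceq r^KI$. Finally, $\sym(T^K)\succeq0$ because
$\norm{T^K-I}\le1$ by \eqref{eq:telescope}.
\end{proof}

\end{document}
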